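\documentclass[authoryear,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\BAYES}{\textup{BAYES-DOR}}
\newcommand{\FTRL}{\textup{FTRL-DOR}}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Regret Bound for Bayesian Deck-of-cards-based
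Ordinal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian Deck-of-cards-based Ordinal Regression (B-DOR) learns a value function
from a sequence of rankings in which blank cards measure the strength of
preference. Grillo and Zappal\`a showed that its Bayesian algorithm, BAYES-DOR,
has regret at most $C+A_\rho\log n$ on every sequence of $n$ observations. We
prove this theorem from two pointwise inequalities and one Gamma integral. The
proof translates the prior to the comparator, so there is no neighbourhood to
choose, no prior mass or divergence to estimate and no radius to tune. It gives
the same coefficient $A_\rho$, with an explicit constant $C$ that stays bounded
as the threshold floor $\rho$ tends to zero. The same integral shows that
$A_\rho$ cannot be lowered. By a separate argument along standard lines we also
prove the companion bound for FTRL-DOR, without the persistent curvature
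assumption under which it was first obtained.
\end{abstract}
\end{frontmatter}

\section{Introduction}
In Multiple Criteria Decision Aiding, ordinal regression \citep{jacquet1982}
fits a value function to judgements that a Decision Maker (DM) gives on some
reference alternatives. In its deck-of-cards form (DOR), due to
\citet{barbati2024}, the DM also states how far apart the ranked alternatives
are by separating them with blank cards. \citet{grillo2025} analysed ordinal
regression from pairwise comparisons as an online prediction task.
\citet{grillo2026} carried that analysis over to the cards with the B-DOR model
and its two algorithms, BAYES-DOR and FTRL-DOR. Their main guarantee,
Theorem~3.1 of their paper, is that BAYES-DOR has logarithmic regret whatever
the DM answers. Their Theorem~3.2 gives the same rate for FTRL-DOR under a
curvature assumption on the data.

Regret bounds for Bayesian prediction are usually proved by localising near the
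comparator, and \citet{grillo2026} describe their own proof as a prior-mass
argument of this kind \citep[see][]{cesabianchi2006}. One version integrates
over a small ball and applies a Taylor expansion \citep{wu2022}. Another uses a
shrunken copy of the parameter set under a uniform prior
\citep{hazan2007,foster2018}. A third introduces a narrow auxiliary
distribution and pays its Kullback--Leibler divergence from the prior
(\citealp{kakade2004}; see \citealp{digennaro2026} for a recent treatment).
Each needs an auxiliary object, an estimate of its cost under the prior, a
bound on the loss over it, and a choice of its width. B-DOR adds two
complications. The prior density may vanish on the boundary of the parameter
set, where the comparator may lie. Moreover, the first and second derivatives
of the loss reach the orders $1/\rho$ and $1/\rho^2$, where $\rho$ is the least
distance allowed between two card thresholds.

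Both complications disappear if the parameters are only ever \emph{increased}.
This moves away from the boundary and never narrows a card band, so the prior
and the likelihood each lose at most an exponential factor. Such a factor can
be integrated exactly against a Gamma prior, which makes localisation
unnecessary. Translating a prior to the comparator is a known device.
\citet{dalalyan2008} and \citet{gerchinovitz2013} use it inside divergence
bounds and, closest to the present use, \citet{castillo2015} shift a Laplace
prior to bound a marginal likelihood from below. What we add is the one-sided
likelihood inequality that lets this device settle the B-DOR bound in one
computation. The paper offers three results:
\begin{itemize}
\item \emph{A short proof of the BAYES-DOR guarantee}
(Section~\ref{sec:bayes}). It uses neither convexity nor compactness, and it
yields a closed-form bound against every comparator;
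\item \emph{The FTRL-DOR guarantee without the curvature assumption}
(Section~\ref{sec:ftrl}). The method here is that of \citet{hazan2007};
\item \emph{Sharpness of the leading coefficient for BAYES-DOR}
(Section~\ref{sec:hyper}). One explicit sequence attains the upper bound up to
an additive constant.
\end{itemize}
We did not have access to the supplement that holds the proofs of
\citet{grillo2026}, or to the proofs of \citet{grillo2025}. Our comparisons
therefore refer to the statements and the method reported in the main text of
the former, and to the standard arguments listed above.

Section~\ref{sec:background} recalls the model. Section~\ref{sec:regret} states
and discusses the bounds, Section~\ref{sec:example} applies them to two
concrete settings, and Section~\ref{sec:conclusion} closes the paper. Complete
proofs, which rely on no result of the cited works, are in \ref{app:proofs}.

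\section{Setting and background}
\label{sec:background}
This section fixes the notation. The model and the algorithms are those of
\citet{grillo2026}. Inequalities between vectors are meant coordinatewise, and
logarithms are natural.

\subsection{Gap observations and their likelihood}
An alternative $a$ has a feature vector $\bv(a)\in[0,1]^N$ and a value
$\bv(a)^\top\bw$, with $\bw\in\R_+^N$. In session $t$ the DM arranges some
alternatives in levels and puts between $0$ and $e_{\max}$ cards in each gap
between adjacent levels. A gap is recorded as a pair $(\bx,e)$, where
$\bx\in[-1,1]^N$ is the mean feature vector of the upper level minus that of
the lower one, and $e$ is the number of cards. The answer $Q_t$ consists of
$C_t$ such pairs. We write $\cD_T$ for the first $T$ answers and
$n_T=C_1+\dots+C_T$ for the number of gaps they contain.

Increments $\Delta_1,\dots,\Delta_{e_{\max}}\geqslant\rho>0$ define the
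thresholds $\theta_e=\Delta_1+\dots+\Delta_e$, with $\theta_0=0$ and
$\theta_{e_{\max}+1}=\Delta_{e_{\max}+1}=+\infty$. The parameter
$\bphi=(\bw,\Delta_1,\dots,\Delta_{e_{\max}})$ has dimension $d=N+e_{\max}$
and ranges over the orthant
\[
\Phi_\rho=\bphi^0+\R_+^d,\qquad \bphi^0=(0,\dots,0,\rho,\dots,\rho).
\]
With $z=\bx^\top\bw$ and $\sigma(y)=1/(1+\exp(-y))$, a gap has the ordered
logit probability \citep{mccullagh1980}
\begin{equation}
\label{eq:gap}
P(\succ,e\mid\bx,\bphi)=\sigma(z-\theta_e)-\sigma(z-\theta_{e+1}).
\end{equation}
The likelihoods $P(Q_t\mid\bphi)$ and $P(\cD_T\mid\bphi)$ are the products of
\eqref{eq:gap} over their gaps. The corresponding losses are
$\ell_t(\bphi)=-\log P(Q_t\mid\bphi)$ and
$\cL_T(\bphi)=-\log P(\cD_T\mid\bphi)$.

\subsection{The prior}
Under the prior, the coordinates of $\bphi-\bphi^0$ are independent Gamma
variables:
\begin{equation}
\label{eq:prior}
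\pi(\bphi^0+\bu)=\prod_{i=1}^d\frac{\beta_i^{\alpha_i}}{\Gamma(\alpha_i)}\,
u_i^{\alpha_i-1}\exp(-\beta_iu_i),\qquad \bu\in\R_+^d .
\end{equation}
The shape and rate $(\alpha_i,\beta_i)$ equal $(\alpha,\beta)$ for the weights
and $(\alpha_\Delta,\beta_\Delta)$ for the increments, and all are positive. We
set
\[
\bbeta=(\beta_1,\dots,\beta_d),\qquad \bar\beta=\max_i\beta_i,\qquad
A_\rho=\sum_{i=1}^d\alpha_i=\alpha N+\alpha_\Delta e_{\max}.
\]
The Gamma integral $\int_0^\infty u^{a-1}\exp(-bu)\,\dif u=\Gamma(a)/b^a$
gives, for $s\geqslant0$,
\begin{equation}
\label{eq:laplace}
\int_{\R_+^d}\exp(-s\|\bu\|_1)\,\pi(\bphi^0+\bu)\,\dif\bu=\exp(-\Lambda(s)),
\qquad
\Lambda(s)=\sum_{i=1}^d\alpha_i\log\Bigl(1+\frac{s}{\beta_i}\Bigr).
\end{equation}

\subsection{Online inference algorithms and regret}
For a radius $M>e_{\max}\rho$, the comparator class and the regret of an
algorithm with cumulative loss $\cL_T(\mathrm{alg})$ are
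\[
\Phi_{\rho,M}=\{\bphi\in\Phi_\rho:\|\bphi\|_1\leqslant M\},\qquad
\cR_T(\mathrm{alg})=\cL_T(\mathrm{alg})-\inf_{\bphi\in\Phi_{\rho,M}}\cL_T(\bphi).
\]

\paragraph{BAYES-DOR}
Let $Z_t=\int_{\Phi_\rho}P(\cD_t\mid\bphi)\pi(\bphi)\,\dif\bphi$, so that
$Z_0=1$. The algorithm scores $Q_t$ by the mean of $P(Q_t\mid\bphi)$ under the
exact posterior given $\cD_{t-1}$. By Bayes' rule this mean is $Z_t/Z_{t-1}$,
and therefore
\begin{equation}
\label{eq:evidence}
\cL_T(\BAYES)=-\sum_{t=1}^T\log\frac{Z_t}{Z_{t-1}}=-\log Z_T .
\end{equation}

\paragraph{FTRL-DOR}
Let $\Omega=-\log\pi$ and $F_t=\Omega+\ell_1+\dots+\ell_t$. In session $t$ the
algorithm uses the minimiser $\bphi_t^\star$ of $F_{t-1}$ over
$\Phi_{\rho,M}$, so that $\cL_T(\FTRL)=\sum_{t=1}^T\ell_t(\bphi_t^\star)$.

\section{The regret of the B-DOR methods}
\label{sec:regret}
We treat the two algorithms in turn and then look at the role of the prior.
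The two upper bounds hold for every sequence of answers.

\subsection{BAYES-DOR}
\label{sec:bayes}
The probability \eqref{eq:gap} is the logistic mass of an interval. When
$\bphi$ is increased by $\bu\geqslant\boldsymbol0$, one end of the interval
moves by at most $\|\bu\|_1$ and its length does not decrease. Its mass then
keeps at least a fraction $\exp(-\|\bu\|_1)$ of its value. Over $n_T$ gaps the
fraction is $\exp(-n_T\|\bu\|_1)$, which is the function integrated in
\eqref{eq:laplace}.

\begin{theorem}[Closed-form regret bound for BAYES-DOR]
\label{thm:bayes}
Let $\alpha,\alpha_\Delta\geqslant1$. For every $T$ and every
$\bphi\in\Phi_\rho$,
\begin{equation}
\label{eq:main}
\cL_T(\BAYES)-\cL_T(\bphi)\leqslant\bbeta^\top(\bphi-\bphi^0)+\Lambda(n_T).
\end{equation}
In particular, whenever $n_T\geqslant1$,
\begin{equation}
\label{eq:uniform}
\cR_T(\BAYES)\leqslant C^{\mathrm B}_{\rho,M}+A_\rho\log n_T,
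\qquad
C^{\mathrm B}_{\rho,M}=\bar\beta\,(M-e_{\max}\rho)+\Lambda(1).
\end{equation}
\end{theorem}

\noindent
The whole proof is in \ref{app:bayes}.

Inequality \eqref{eq:uniform} is Theorem~3.1 of \citet{grillo2026}, with the
same prior, comparator class and coefficient $A_\rho$. Three further facts come
at no extra cost. First, the constant is at most $\bar\beta M+\Lambda(1)$
however small $\rho$ is. Second, \eqref{eq:main} holds on the whole orthant, so
no radius has to be fixed in advance. Third, the shapes
$\alpha=\alpha_\Delta=1$ are covered. These are the shapes that
\citet{grillo2026} recommend, although their theorem is worded for shapes
greater than one.

\subsection{FTRL-DOR}
\label{sec:ftrl}
The persistent curvature assumption of \citet{grillo2026} asks that the strong
convexity modulus of $F_t$ grow linearly in $n_t$. It thus requires the data to
supply curvature in all directions. Regret, however, is incurred only along the
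gradients of the losses, and each loss supplies curvature along its own
gradient. To quantify this when $C_t\leqslant C_{\max}$, put
\[
G=\max\{1,1/\rho\},\qquad \kappa=\sigma'(M),\qquad
\mu=\frac{\min_i\alpha_i-1}{M^2},\qquad \eta=\frac{\kappa}{3C_{\max}G^2}.
\]

\begin{theorem}[Regret of FTRL-DOR without persistent curvature]
\label{thm:ftrl}
Let $\alpha,\alpha_\Delta>1$ and $C_t\leqslant C_{\max}$ for all $t$. Whenever
$n_T\geqslant1$,
\[
\cR_T(\FTRL)\leqslant(6G+\bar\beta)M+(A_\rho-d)\log n_T
+\frac{d}{2\eta}\log\Bigl(1+\frac{3\kappa n_T}{\mu}\Bigr).
\]
\end{theorem}

\noindent
The proof, in \ref{app:ftrl}, adapts the log-determinant analysis of
\citet{hazan2007}; see also \citet{orabona2019}.

Since $1+3\kappa n_T/\mu\leqslant(1+3\kappa/\mu)\,n_T$, the bound has the form
$C^{\mathrm F}_{\rho,M}+A^{\mathrm F}_{\rho,M}\log n_T$ with
$A^{\mathrm F}_{\rho,M}=A_\rho-d+d/(2\eta)$. It therefore contains Theorem~3.2
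of \citet{grillo2026}. The coefficient is explicit but large, being exponential
in $M$ and quadratic in $1/\rho$. We do not claim that it is smaller than
theirs when their assumption holds.

\subsection{The prior hyperparameters}
\label{sec:hyper}
\citet{grillo2026} select the shapes for BAYES-DOR by minimising $A_\rho$, and
they suggest that a finer analysis would reduce this coefficient. For the prior
\eqref{eq:prior} and the class $\Phi_{\rho,M}$, no reduction is possible in a
bound that covers all sequences.

\begin{proposition}[Sharpness of $A_\rho$]
\label{prop:lower}
Suppose that every gap has $\bx=(-1,\dots,-1)$ and $e=e_{\max}$. Whenever
$n_T\geqslant1$,
\[
\cR_T(\BAYES)\geqslant\Lambda(n_T/2)\geqslant
A_\rho\log n_T-A_\rho\log(2\bar\beta).
\]
\end{proposition}

\noindent
The proof, in \ref{app:lower}, is a second use of \eqref{eq:laplace}.

Such data come from a DM who keeps ranking the worst possible alternative above
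the best possible one, with all the cards between them. Together with
Theorem~\ref{thm:bayes}, the proposition shows that the worst-case regret of
BAYES-DOR is $A_\rho\log n_T+O(1)$. Among shapes not smaller than one, the
choice $\alpha=\alpha_\Delta=1$ hence minimises the leading term of the
worst-case regret itself. The statement concerns this algorithm only; it is not
a minimax lower bound.

\section{Two illustrative examples}
\label{sec:example}
Both examples use settings taken from \citet{grillo2026}.

\paragraph{The default prior}
With all shapes and rates equal to one, \eqref{eq:main} gives
\[
\cR_T(\BAYES)\leqslant M+(N+e_{\max})\log(1+n_T).
\]
Their regret experiment has $N=9$, $e_{\max}=5$ and $n_T=40$. For these sizes
the worst-case regret lies between $14\log21\approx42.6$ and
$M+14\log41\approx M+52.0$ nats. Their floor $\rho=10^{-6}$ does not enter,
although it makes the Lipschitz constant of a gap loss as large as about
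$10^6$.

\paragraph{The healthcare data}
In their piecewise linear model of the Italian regions, the first segment of
each criterion ends at the score $33.3$, and no region scores below $35$. The
coordinate of $\bx$ that belongs to such a segment is then zero in every gap.
For the corresponding weight, $\partial^2F_t/\partial w_i^2=(\alpha-1)/w_i^2$
does not depend on $t$. Persistent curvature therefore fails on this reference
set along every sequence with $n_t\to\infty$, whereas Theorem~\ref{thm:ftrl}
applies.

\section{Conclusion}
\label{sec:conclusion}
The regret bound for BAYES-DOR follows from translating the prior to the
comparator and evaluating a Gamma integral. The result is explicit, uniform in
the threshold floor, and exact in the worst case up to an additive constant.
The logarithmic rate for FTRL-DOR needs no assumption on the curvature supplied
by the data.

Two questions remain. Theorem~\ref{thm:bayes}, like the original statement,
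concerns the exact posterior, and the effect of Monte Carlo error is not
covered. We also do not know the best dependence on $M$ and $\rho$ in
Theorem~\ref{thm:ftrl}.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{BAYES-DOR}
\label{app:bayes}

\begin{lemma}[Increasing the parameters]
\label{lem:shift}
For every gap $(\bx,e)$, every $\bphi\in\Phi_\rho$ and every $\bu\in\R_+^d$,
\[
P(\succ,e\mid\bx,\bphi+\bu)\geqslant\exp(-\|\bu\|_1)\,P(\succ,e\mid\bx,\bphi).
\]
\end{lemma}

\begin{proof}
For all $e$, including $e=e_{\max}$, formula \eqref{eq:gap} reads
\[
P(\succ,e\mid\bx,\bphi)=\int_0^{\Delta_{e+1}}\sigma'(z-\theta_e-y)\,\dif y .
\]
Adding $\bu$ to $\bphi$ does not decrease the upper limit. It changes
$z-\theta_e$ by at most $\|\bu\|_1$, because $z-\theta_e$ is linear in $\bphi$
with coefficients in $[-1,1]$. Since $|(\log\sigma')'|=|1-2\sigma|\leqslant1$,
the positive integrand is multiplied by at least $\exp(-\|\bu\|_1)$.
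\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Fix $\bphi\in\Phi_\rho$ and put $B=\bbeta^\top(\bphi-\bphi^0)$. The powers in
\eqref{eq:prior} are non-decreasing because $\alpha_i\geqslant1$, so
\[
\pi(\bphi+\bu)\geqslant\exp(-B)\,\pi(\bphi^0+\bu),\qquad\bu\in\R_+^d .
\]
Restrict the integral $Z_T$ to $\bphi+\R_+^d$, and apply this inequality to the
prior and Lemma~\ref{lem:shift} to each of the $n_T$ gaps. By
\eqref{eq:laplace},
\begin{align*}
Z_T&\geqslant\int_{\R_+^d}P(\cD_T\mid\bphi+\bu)\,\pi(\bphi+\bu)\,\dif\bu\\
&\geqslant P(\cD_T\mid\bphi)\exp(-B)
\int_{\R_+^d}\exp(-n_T\|\bu\|_1)\,\pi(\bphi^0+\bu)\,\dif\bu\\
&=P(\cD_T\mid\bphi)\exp\bigl(-B-\Lambda(n_T)\bigr).
\end{align*}
By \eqref{eq:evidence}, taking logarithms gives \eqref{eq:main}. For
\eqref{eq:uniform}, note that $B\leqslant\bar\beta(M-e_{\max}\rho)$ on
$\Phi_{\rho,M}$, and that $1+n_T/\beta_i\leqslant(1+1/\beta_i)\,n_T$ when
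$n_T\geqslant1$.
\end{proof}

\subsection{FTRL-DOR}
\label{app:ftrl}

\begin{proof}[Proof of Theorem~\ref{thm:ftrl}]
\emph{Step 1: the losses.}
Let $\psi(y)=-\log\sigma(y)$ and $\chi(y)=-\log(1-\exp(-y))$. The standard
identity $\sigma(p)-\sigma(q)=\sigma(p)\sigma(-q)(1-\exp(q-p))$ gives
\[
-\log P(\succ,e\mid\bx,\bphi)
=\psi(z-\theta_e)+\psi(\theta_{e+1}-z)+\chi(\Delta_{e+1}),
\]
where only the first term is present if $e=e_{\max}$. On $\Phi_{\rho,M}$ the
arguments of $\psi$ lie in $[-M,M]$ and that of $\chi$ lies in $[\rho,M]$.
Moreover,
\[
|\psi'|\leqslant1,\qquad |\chi'(y)|=\frac1{\exp(y)-1}\leqslant\frac1y,\qquad
\chi''(y)=\frac1{4\sinh^2(y/2)}\geqslant\frac1{4\cosh^2(y/2)}=\psi''(y),
\]
and $\psi''=\sigma'$. Hence $\ell_t(\bphi)=\sum_jh_j(\bb_j^\top\bphi)$, with at
most $3C_t$ terms, where $\|\bb_j\|_\infty\leqslant1$, $|h_j'|\leqslant G$ and
$h_j''\geqslant\kappa$ on the relevant ranges.

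\emph{Step 2: curvature.}
Within $\Phi_{\rho,M}$, the function $\Omega$ is finite exactly on the
non-empty convex set $K$ where $\phi_i>\phi_i^0$ for all $i$. There,
\[
\nabla^2\Omega
=\operatorname{diag}\bigl((\alpha_i-1)/(\phi_i-\phi_i^0)^2\bigr)\succeq\mu I .
\]
Each $F_t$ is lower semicontinuous on the compact set $\Phi_{\rho,M}$ and
strictly convex on $K$. It thus has a unique minimiser
$\bphi_{t+1}^\star\in K$; call the minimum $m_t$.

Let $\bg_t=\nabla\ell_t(\bphi_t^\star)$. By Step~1 and the Cauchy--Schwarz
inequality, $(\bg_t^\top\by)^2\leqslant3C_{\max}G^2\sum_j(\bb_j^\top\by)^2$ for
all $\by\in\R^d$. Consequently
\[
\eta\,\bg_t\bg_t^\top\preceq\kappa\sum_j\bb_j\bb_j^\top
\preceq\nabla^2\ell_t(\bphi),\qquad\bphi\in K .
\]
The matrices $V_t=\mu I+\eta\sum_{s\leqslant t}\bg_s\bg_s^\top$ therefore
satisfy $\nabla^2F_t\succeq V_t$ on $K$. Since $\|\bb_j\|_2^2\leqslant d$, they
also satisfy $\operatorname{tr}V_T\leqslant d(\mu+3\kappa n_T)$.

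\emph{Step 3: telescoping.}
Put $\by=\bphi_{t+1}^\star-\bphi_t^\star$. The optimality of $\bphi_t^\star$
gives $\nabla F_{t-1}(\bphi_t^\star)^\top\by\geqslant0$. Taylor's formula for
$F_t=F_{t-1}+\ell_t$ then yields
\[
m_t-m_{t-1}-\ell_t(\bphi_t^\star)
\geqslant\bg_t^\top\by+\tfrac12\by^\top V_t\by
\geqslant-\tfrac12\bg_t^\top V_t^{-1}\bg_t .
\]
Since $V_{t-1}=V_t-\eta\,\bg_t\bg_t^\top$,
\[
\eta\,\bg_t^\top V_t^{-1}\bg_t=1-\frac{\det V_{t-1}}{\det V_t}
\leqslant\log\frac{\det V_t}{\det V_{t-1}} .
\]
Summing over $t$, and using $\det V_0=\mu^d$ and
$\det V_T\leqslant(\operatorname{tr}V_T/d)^d$, we obtain
\begin{equation}
\label{eq:telescope}
\cL_T(\FTRL)\leqslant m_T-m_0
+\frac d{2\eta}\log\Bigl(1+\frac{3\kappa n_T}\mu\Bigr).
\end{equation}

\emph{Step 4: the comparator.}
Fix $\bphi\in\Phi_{\rho,M}$. As $\Omega(\bphi)$ may be infinite, pass to
$\bphi'=(1-1/n_T)\bphi+\bphi_1^\star/n_T\in K$. We have
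$\|\bphi'-\bphi\|_1\leqslant2M/n_T$, and by Step~1 the function $\cL_T$ is
$3Gn_T$-Lipschitz on $\Phi_{\rho,M}$ for the $\ell_1$-norm. So
$\cL_T(\bphi')\leqslant\cL_T(\bphi)+6GM$. Also
$\bphi'-\bphi^0\geqslant(\bphi_1^\star-\bphi^0)/n_T$, so \eqref{eq:prior} gives
\[
\Omega(\bphi')-\Omega(\bphi_1^\star)
\leqslant\sum_{i=1}^d(\alpha_i-1)\log n_T+\bar\beta M .
\]
Because $m_T\leqslant F_T(\bphi')$ and $m_0=\Omega(\bphi_1^\star)$, it follows
that
\[
m_T-m_0\leqslant\cL_T(\bphi)+(6G+\bar\beta)M+(A_\rho-d)\log n_T .
\]
Insert this in \eqref{eq:telescope} and take the infimum over $\bphi$.
\end{proof}

\subsection{The lower bound}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Each gap has probability $\sigma(-\|\bphi\|_1)$. For $y\geqslant0$ the
derivative of $\log\sigma(-y)$ is $-\sigma(y)\leqslant-1/2$, so
\[
P(\cD_T\mid\bphi^0+\bu)\leqslant\exp(-n_T\|\bu\|_1/2)\,P(\cD_T\mid\bphi^0),
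\qquad\bu\in\R_+^d .
\]
Integrating against the prior and using \eqref{eq:laplace} gives
$Z_T\leqslant P(\cD_T\mid\bphi^0)\exp(-\Lambda(n_T/2))$. Since
$\bphi^0\in\Phi_{\rho,M}$, the regret is at least $\Lambda(n_T/2)$. The second
inequality follows from $1+n_T/(2\beta_i)\geqslant n_T/(2\bar\beta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barbati et~al.(2024)]{barbati2024}
Barbati, M., Greco, S. and Lami, I.~M. (2024). The Deck-of-cards-based Ordinal
Regression method and its application for the development of an ecovillage.
\emph{European Journal of Operational Research} 319.

\bibitem[Castillo et~al.(2015)]{castillo2015}
Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear
regression with sparse priors. \emph{Annals of Statistics} 43, 1986--2018.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesabianchi2006}
Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}.
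Cambridge University Press.

\bibitem[Dalalyan and Tsybakov(2008)]{dalalyan2008}
Dalalyan, A. and Tsybakov, A.~B. (2008). Aggregation by exponential weighting,
sharp PAC-Bayesian bounds and sparsity. \emph{Machine Learning} 72, 39--61.

\bibitem[Di~Gennaro et~al.(2026)]{digennaro2026}
Di~Gennaro, F., Chakraborty, S. and Zhivotovskiy, N. (2026). Efficient logistic
regression with mixture of sigmoids. arXiv:2604.02920.

\bibitem[Foster et~al.(2018)]{foster2018}
Foster, D.~J., Kale, S., Luo, H., Mohri, M. and Sridharan, K. (2018). Logistic
regression: the importance of being improper. \emph{Conference on Learning
Theory}. arXiv:1803.09349.

\bibitem[Gerchinovitz(2013)]{gerchinovitz2013}
Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in
online linear regression. \emph{Journal of Machine Learning Research} 14,
729--769.

\bibitem[Grillo et~al.(2025)]{grillo2025}
Grillo, M., Kot{\l}owski, W. and Kadzi\'nski, M. (2025). Ordinal regression
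meets online learning: interactive preference learning for multiple criteria
choice and ranking with provable guarantees. \emph{European Journal of
Operational Research}.

\bibitem[Grillo and Zappal\`a(2026)]{grillo2026}
Grillo, M. and Zappal\`a, S. (2026). Bayesian Deck-of-cards-based Ordinal
Regression with sequential preference elicitation. arXiv:2609.23212.

\bibitem[Hazan et~al.(2007)]{hazan2007}
Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for
online convex optimization. \emph{Machine Learning} 69, 169--192.

\bibitem[Jacquet-Lagr\`eze and Siskos(1982)]{jacquet1982}
Jacquet-Lagr\`eze, E. and Siskos, J. (1982). Assessing a set of additive
utility functions for multicriteria decision-making, the UTA method.
\emph{European Journal of Operational Research} 10, 151--164.

\bibitem[Kakade and Ng(2004)]{kakade2004}
Kakade, S.~M. and Ng, A.~Y. (2004). Online bounds for Bayesian algorithms.
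\emph{Advances in Neural Information Processing Systems} 17.

\bibitem[McCullagh(1980)]{mccullagh1980}
McCullagh, P. (1980). Regression models for ordinal data. \emph{Journal of the
Royal Statistical Society, Series B} 42, 109--142.

\bibitem[Orabona(2019)]{orabona2019}
Orabona, F. (2019). Online learning: a modern introduction using convex
optimization. arXiv:1912.13213.

\bibitem[Wu et~al.(2022)]{wu2022}
Wu, C., Heidari, M., Grama, A. and Szpankowski, W. (2022). Precise regret
bounds for log-loss via a truncated Bayesian algorithm. arXiv:2205.03728.

\end{thebibliography}
\end{document}
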